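# Near-Optimal Quantum Intersection of Many Sets from Separate Oracles, with an Application to Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a common element of $s$ arbitrary subsets of an $n$-element set, each given by its own quantum membership oracle. The element queried may be in superposition, while the oracle to be called is chosen classically, possibly on the basis of earlier measurements. Workspace and other gates are free. Grover search makes $O(s\sqrt n)$ calls. We give an algorithm that makes $O(\sqrt{sn}+sn^{1/4}\log^{3/2}n)$ calls, and prove that $\Omega(\sqrt{sn}+sn^{1/4})$ are necessary. We also determine, within a factor $O(\log^2 s)$, the trade-off between the number of calls and the number of turns taken by the oracles, for every budget of at least $s$ turns. The results apply to worst-case pattern completion in an associative memory stored by bit planes.

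**Keywords:** set intersection, quantum search, query complexity, lower bounds, associative memory

## 1. Introduction

Grover (1996) showed that one of $r$ marked items among $N$ can be found with about $\sqrt{N/r}$ calls to an oracle that recognizes them. Often no such oracle is supplied, and an item is marked when it passes several separate tests. Salman and Baram (2012) considered two tests held by different owners. They observed that a Toffoli gate combines the two oracles into one. For sets much smaller than $N$, they also showed that the owners can simply take turns at Grover iterations, and they built an associative memory on this algorithm.

In both methods every owner acts about $\sqrt{N/r}$ times. We ask how far this can be reduced, for two sets and for many. Up to logarithmic factors, $(N/r)^{1/4}$ turns per owner are necessary and sufficient for the best number of calls. For two owners this exponent is due to Magniez and Nayak (2020). Our main finding is that, with many owners, the average number of *calls* per owner also falls to about $(N/r)^{1/4}$, and falls no further.

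### 1.1 Oracles, Calls and Turns

Let $K_1,\dots,K_s\subseteq[N]=\{1,\dots,N\}$, where $s\ge2$. Let $f_i$ be the indicator function of $K_i$, and let

$$O_i|x\rangle|b\rangle=|x\rangle|b\oplus f_i(x)\rangle .$$

We are promised that $K_1\cap\dots\cap K_s$ has at least $r$ elements, and must output one with probability at least $2/3$. Nothing else is known about the sets. We write $n=\lfloor N/r\rfloor$ and assume $n\ge4$.

An algorithm may apply any input-independent operations and measurements. The index $i$ of each call is determined by the measurement outcomes so far. A *turn* is a maximal run of consecutive calls to one oracle. A *pass* gives each oracle at most one turn, in increasing or decreasing order. Calls and turns are counted in the worst case. A call can be controlled at no extra cost, since $O_i$ acts trivially on the target state $|+\rangle$.

### 1.2 Results

Let $Q^*$ be the least number of calls needed, and let $Q^*(R)$ be the least number when at most $R\ge s$ turns are allowed. Theorems 5 and 6 give

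$$\Omega\big(\sqrt{sn}+sn^{1/4}\big)\le Q^*\le O\big(\sqrt{sn}+sn^{1/4}\log^{3/2}n\big) \tag{1}$$

and, with $p=\max\{\sqrt n,\ ns^2/R^2\}$,

$$\Omega\big(p\sqrt s+s\sqrt p\big)\le Q^*(R)\le O\big((p\sqrt s+s\sqrt p)\log^2s\big). \tag{2}$$

All implied constants are absolute. Equation 1 is tight up to constants when $s\le\sqrt n/\log^3n$, and Equation 2 is tight up to constants for every fixed $s$. Our algorithm uses far more qubits than Grover search, and we claim no saving in gates other than oracle calls.

### 1.3 Quantum Search Tools

We use two known facts about a list of length $L$.

- If exactly $j\ge1$ entries are marked and $j$ is known, one can be found with certainty in $O(\sqrt{L/j})$ calls (Brassard et al., 2002).
- The presence of a marked entry can be tested in $O(\sqrt{Lh})$ calls, with no false positives and with false negative probability at most $2^{-h}$ (Buhrman et al., 1999).

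The following consequences are standard.

**Lemma 1** *Consider a list of at most $L$ elements, marked by membership, or by non-membership, in $K_i$.*

*(a) For each integer $h\ge1$, a unitary circuit with $O(\sqrt{Lh})$ calls writes the set of marked elements into a fresh register, exactly and without garbage, whenever there are at most $h$ of them. The list may be in superposition.*

*(b) For each integer $\lambda\ge1$, an algorithm with measurements finds all marked elements with probability at least $1-2^{-\lambda}$. It makes $O(\sqrt{L(k+\lambda)})$ calls, where $k$ is their unknown number.*

**Proof** (a) Pad the list to length $L$ with unmarked entries. Run exact search for $j=\min\{h,L\},\dots,1$, checking each answer and unmarking it if it is correct. At most $j$ marked entries remain before round $j$, so all are found. Defer the measurements, copy the resulting set, and reverse the computation.

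(b) For $h=2\lambda,4\lambda,\dots$, run the searches in (a), and test with error $2^{-h}$ whether a marked entry remains. Stop when none is detected. This happens at the latest when $h\ge k$. Summing the costs and the errors gives the claim. ■

We classify the elements outside the intersection by the first set that rejects them:

$$F_i=(K_1\cap\dots\cap K_{i-1})\setminus K_i,\qquad F_1=[N]\setminus K_1 .$$

**Lemma 2 (Sieve)** *Given a set $S$ with $|S|\le L$, one pass with $O(L\sqrt s+s\sqrt{L\lambda})$ calls determines all the sets $S\cap F_i$, with probability at least $1-s2^{-\lambda}$.*

**Proof** For $i=1,\dots,s$, use Lemma 1(b) to remove the remaining elements outside $K_i$. Without errors, the cost is $O(\sum_i\sqrt{L(|S\cap F_i|+\lambda)})$, and the Cauchy–Schwarz inequality gives the bound. A run that exceeds the bound is aborted. ■

We also use two Chernoff bounds for a sum $X$ of independent indicators with mean $\mu$:

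$$\Pr[X\ge6\mu+\lambda]\le2^{-\lambda},\qquad \Pr[\mu>2X+8\lambda]\le2^{-\lambda}. \tag{3}$$

The second follows from $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

## 2. Quantum Intersection of Many Sets

Suppose first that the universe has $n$ elements, where any $n\ge1$ is allowed, and that there is exactly one common element $x^*$.

We give every element a small register, called its *cell*. The cell of an element of $F_j$ will rest in a state $\nu_j$ that is almost blank. The cell of $x^*$ will move from an almost blank state to a flagged state. An oracle will be needed only for the few cells that a given step could affect.

### 2.1 The Motion of a Single Cell

Let $\ell=\lceil\log_2s\rceil+1$. A cell has an orthonormal basis consisting of a blank state $|\circ\rangle$, a flag $|\star\rangle$, and a state $|J\rangle$ for each dyadic interval $J$ of $[2^{\ell-1}]$. Fix an integer $T\ge8\ell$ and put $\alpha=2\pi\ell/T\le\pi/4$. Each $j\in[s]$ lies in $\ell$ dyadic intervals, so

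$$a_j=\frac1{\sqrt\ell}\sum_{J\ni j}|J\rangle,\qquad \nu_j=\cos\alpha\,|\circ\rangle+\sin\alpha\,a_j$$

are unit vectors.

**Lemma 3** *There are reflections $W_{t,i}=I-2|w_{t,i}\rangle\langle w_{t,i}|$ and $V_t$, for $0\le t<T$ and $i\in[s]$, with the following properties.*

*(a) $W_{t,i}$ fixes $\nu_j$ for every $j\ne i$, and $V_t$ fixes every $\nu_j$.*

*(b) $|\langle w_{t,i}|\nu_i\rangle|\le2/T$.*

*(c) Applying $W_{t,1},\dots,W_{t,s},V_t$ in this order, for $t=0,\dots,T-1$, takes $\cos\alpha|\circ\rangle+\sin\alpha|\star\rangle$ to $|\star\rangle$.*

**Proof** Partition $[i]$ into at most $\ell$ dyadic intervals, and let $b_i$ be $\ell^{-1/2}$ times the sum of their basis states. Put $b_0=0$. Then $\|b_i\|\le1$, and $\langle a_j|b_i\rangle$ equals $1/\ell$ for $j\le i$ and $0$ for $j>i$.

Let $\gamma=(\pi/2-\alpha)/T$ and $\theta_t=\alpha+t\gamma$. Since $\gamma\le\alpha\le\theta_t$, we have $\sin\theta_{t+1}\le2\sin\theta_t$, and therefore

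$$0<\cos\theta_t-\cos\theta_{t+1}\le\gamma\sin\theta_{t+1}\le\frac\pi T\sin\theta_t. \tag{4}$$

Set $\eta_t=\ell\cot\alpha\,(\cos\theta_t-\cos\theta_{t+1})$. Equation 4 and $\cot\alpha\le1/\alpha$ give $\eta_t\le\frac12\sin\theta_t$. For $0\le i\le s$ we can thus define real unit vectors

$$y_{t,i}=\cos\theta_t\,|\circ\rangle-\eta_tb_i+(-1)^i\zeta_{t,i}|\star\rangle,\qquad \zeta_{t,i}\ge\tfrac{\sqrt3}2\sin\theta_t .$$

In particular, $y_{t,0}=\cos\theta_t|\circ\rangle+\sin\theta_t|\star\rangle$. Put $y_{T,0}=|\star\rangle$. The choice of $\eta_t$ yields

$$\langle\nu_j|y_{t,i}\rangle=\begin{cases}\cos\alpha\cos\theta_{t+1},&j\le i,\\ \cos\alpha\cos\theta_t,&j>i.\end{cases} \tag{5}$$

Two distinct real unit vectors are exchanged by the reflection along their difference. Let $w_{t,i}$ be the normalization of $y_{t,i}-y_{t,i-1}$, and let $V_t$ be the reflection along $y_{t+1,0}-y_{t,s}$. This gives (c). By Equation 5, the first difference is orthogonal to $\nu_j$ for $j\neq i$, and the second is orthogonal to every $\nu_j$. This gives (a).

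Finally, the alternating sign of the flag component gives $\|y_{t,i}-y_{t,i-1}\|\ge\sqrt3\sin\theta_t$. Equations 4 and 5 then imply $|\langle w_{t,i}|\nu_i\rangle|\le\pi/(\sqrt3\,T)<2/T$. ■

The dyadic intervals keep the vectors $b_i$ short. Had the $a_j$ been orthonormal, the same construction would lose a factor $\sqrt s$ in place of $\ell$.

### 2.2 A Unique Common Element

Steps 2 and 3 below are stated as ideal operations. The proof of Theorem 4 implements them approximately, using the capacities computed in Step 1.

> **Algorithm 1: Quantum Intersection of $s$ Sets**
>
> Given: Oracles $O_1,\dots,O_s$ on $n$ elements, and an integer $T\ge8\ell$.
>
> Denote: $\epsilon=\sin^2\alpha$, $\lambda=\lceil10\log_2(2sT)\rceil$, $L=\lceil6\epsilon n\rceil+\lambda$.
>
> 1. Draw a classical set $S_0$ containing each element independently with probability $\epsilon$, and abort if $|S_0|>L$. Sieve $S_0$, and let $h_i$ be the number of elements removed by $O_i$. Set $c_i=12h_i+49\lambda$ and $c_i'=\lceil c_i/\ell^2\rceil+\lambda$.
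> 2. Prepare every cell in $\cos\alpha|\circ\rangle+\sin\alpha|\star\rangle$. For each $i$, change the cells of $F_i$ to $\nu_i$.
> 3. For $t=0,\dots,T-1$:
>    - for $i=1,\dots,s$, apply $W_{t,i}$ to the cells of $K_i$;
>    - apply $V_t$ to all cells.
> 4. Measure the cells and output an element whose cell is flagged.

**Theorem 4** *If there is exactly one common element, Algorithm 1 can be implemented so that it finds this element with probability at least $0.9$. It uses $T+3$ passes, and its number of calls is*

$$O\left(\sqrt{sn}+\frac{\ell^2n\sqrt s}{T^2}+s\sqrt\lambda\Big(T+\frac{\ell\sqrt n}T\Big)\right). \tag{6}$$

**Proof** *The ideal process.* The cell of an element of $F_j$ never receives $W_{t,j}$, because that element is outside $K_j$. By Lemma 3(a) it stays in $\nu_j$, whichever other sets contain it. The cell of $x^*$ receives every reflection and ends in $|\star\rangle$. The cells remain in a product state, and $x^*$ is the only element flagged at the end.

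*Step 1.* By Equation 3 and Lemma 2, except with probability $(2s+1)2^{-\lambda}$, the step does not abort and $\epsilon|F_i|\le2h_i+8\lambda$ for every $i$. We condition on this event. It implies

$$c_i\ge6\epsilon|F_i|+\lambda,\qquad c_i'\ge6\epsilon|F_i|/\ell^2+\lambda. \tag{7}$$

Moreover, $\sum_ic_i\le12L+49s\lambda$ in every run that does not abort.

*Step 2.* Expand the initial state according to the set $S$ of non-blank cells. Under the squared amplitudes, $S$ contains each element independently with probability $\epsilon$. Call $S$ good if $|S|\le L$ and $|S\cap F_i|\le c_i$ for every $i$. By Equations 3 and 7, the other sets have total weight at most $(s+1)2^{-\lambda}$.

For $i=1,\dots,s$, apply Lemma 1(a), with $h=c_i$, to the elements of $S$ not yet rejected. For good $S$, this writes $S\cap F_i$ into scratch space. To the cells of $S\cap F_i$, apply a unitary that fixes $|\circ\rangle$ and takes $|\star\rangle$ to $a_i$. The set of non-blank cells is unchanged, so a reverse pass clears the scratch space. This implements Step 2 exactly on good $S$, in two passes.

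*Step 3.* Fix $t$ and $i$, and choose a basis of the cell that contains $w_{t,i}$. For a product basis state, let $A$ be the set of cells in the state $w_{t,i}$. Applying $W_{t,i}$ to the cells of $K_i$ multiplies this basis state by $(-1)^{|A\cap K_i|}$.

By Lemma 3(a), the ideal state is supported on sets $A\subseteq F_i\cup\{x^*\}$. Hence $|A\cap K_i|\le1$. By Lemma 3(b), the elements of $F_i$ belong to $A$ independently, each with probability at most $4/T^2$. Since $\sin\alpha\ge2\alpha/\pi=4\ell/T$, this probability is at most $\epsilon/\ell^2$. Equations 3 and 7 show that $|A|\le c_i'$ except on weight $2^{-\lambda}$.

List $A$, which needs no call. If $|A|\le c_i'$, compute $A\cap K_i$ by Lemma 1(a) with $h=1$, apply the phase, and uncompute. This takes one turn and $O(\sqrt{c_i'})$ calls. The reflections $V_t$ need no call.

*Error.* Suppose two unitaries agree on a subspace, and a state has squared norm at most $\xi$ outside it. Their outputs on that state differ by at most $2\sqrt\xi$. Summing this bound along the ideal process, the final state is within $2(\sqrt{s+1}+sT)2^{-\lambda/2}$ of the ideal one. Since $2^{-\lambda}\le(2sT)^{-10}$, the total failure probability is below $0.1$.

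*Cost.* By Lemma 2 and the Cauchy–Schwarz inequality, Steps 1 and 2 cost

$$O\Big(L\sqrt s+s\sqrt{L\lambda}+\sum_i\sqrt{Lc_i}\Big)=O\big(L\sqrt s+s\sqrt{L\lambda}\big).$$

Here $L=O(\ell^2n/T^2+\lambda)$ and $\lambda=O(T)$. Also $\sum_ic_i'=O(n/T^2+s\lambda)$, so Step 3 costs

$$O\Big(T\sum_i\sqrt{c_i'}\Big)=O\big(\sqrt{sn}+sT\sqrt\lambda\big).$$

Adding these gives Equation 6. ■

### 2.3 Any Number of Common Elements

We return to the problem of Section 1.1.

**Theorem 5** *For $s\ge2$ and $n=\lfloor N/r\rfloor\ge4$, the upper bound in Equation 1 holds. For every $R\ge s$, the upper bound in Equation 2 holds.*

**Proof** For every power of two $m\le n$, draw ten lists of $m$ independent uniform elements of $[N]$. Treat the positions of each list as a universe, and run on it an algorithm that finds a unique common element with probability at least $0.9$. Check the $O(\log n)$ candidates in one last pass. This check costs $O(s\log n)=O(sn^{1/4})$ calls.

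Let $\rho\ge r/N$ be the density of the intersection. One of the lengths satisfies $1/2<m\rho\le1$. A list of that length has exactly one successful position with probability $m\rho(1-\rho)^{m-1}\ge1/(2e)$. The overall success probability is at least $1-(1-0.9/(2e))^{10}>2/3$.

*Equation 1.* Suppose $s\le n$. On a list of length $m$, use Algorithm 1 with $T=\lceil8\ell m^{1/4}\rceil$. Then $\ell,\lambda=O(\log n)$, and Equation 6 becomes $O(\sqrt{sm}+sm^{1/4}\log^{3/2}n)$. The sum over $m$ is geometric and gives the claim.

If $s>n$, divide the sets into $n$ groups of at most $\lceil s/n\rceil$ sets. An oracle for the intersection of a group costs $O(s/n)$ calls. The previous case then gives $O(sn^{1/4}\log^{3/2}n)$ calls.

*Equation 2.* Let $P=\lfloor R/s\rfloor$, and define

$$p_m=\max\{\sqrt m,\ m/P^2\},\qquad \Phi_m=p_m\sqrt s+s\sqrt{p_m},\qquad T_m=\min\{P-4,\lfloor m^{1/4}\rfloor\}.$$

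Note that $p_n\le4p$. If $P<8\ell+4$, we skip the reduction above and sieve one random list of length $3(n+1)$, with $\lambda=\ell+3$. This takes one pass and succeeds with probability at least $1-e^{-3}-1/16$. Since $n=O(\ell^2p_n)$, it costs $O(\ell^2\Phi_n)$ calls.

Now let $P\ge8\ell+4$, and consider a list of length $m$. If $T_m<8\ell$, then $m=O(\ell^2p_m)$, and the same sieve costs $O(\ell^2\Phi_m)$. Otherwise use Algorithm 1 with $T=T_m$. In this case $m/T^2\le4p_m$ and $T^2\le p_m$. The inequality $s\ln p_m\le s\ln s+p_m$ gives $s\lambda=O(s\ell+p_m)$. Equation 6 is therefore

$$O\Big(\ell^2p_m\sqrt s+\ell\sqrt{sp_m}\sqrt{s\ell+p_m}\Big)=O(\ell^2\Phi_m).$$

All runs follow initial segments of the same sequence of passes, so they can share their turns. Including the check, they use at most $P$ passes. Since $\Phi_{m/2}\le2^{-1/4}\Phi_m$, their total cost is $O(\ell^2\Phi_n)$. ■

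Only the first pass of Algorithm 1 adapts its schedule as it runs, and it fixes the lengths of all later turns. Some adaptivity is necessary. If the number of calls to each oracle is fixed in advance, each needs $\Omega(\sqrt n)$ calls, because its set might be the only proper subset of $[N]$ (Bennett et al., 1997).

## 3. Quantum Associative Memory

Consider a memory of $N\ge4$ binary patterns stored by bit planes. The oracle of plane $i$ returns bit $i$ of the pattern at address $x$. The address may be in superposition, while the plane is selected classically. This differs from the memory of Salman and Baram (2012), in which a single oracle recognizes whole patterns.

A partial pattern specifies $s\ge2$ bits and leaves $d$ bits missing. Each specified bit defines the set of addresses that agree with it, and the completions lie in the intersection of these sets.

> **Algorithm 2: Pattern Completion from Bit Planes**
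>
> Given: The plane oracles and a partial pattern that has a stored completion.
>
> 1. For each specified bit, form the oracle of the addresses that agree with it.
> 2. Find a common address by Theorem 5, with $r=1$.
> 3. Read the $d$ missing bits at this address.

For every memory, Algorithm 2 succeeds with probability at least $2/3$ and makes

$$O\big(\sqrt{sN}+sN^{1/4}\log^{3/2}N+d\big)$$

calls. Grover search over the addresses makes $O(s\sqrt N+d)$.

## 4. Analysis of Optimality

### 4.1 A Lower Bound for Intersection

We compare three inputs that differ at one element $x$. In one of them $x$ is common to all sets, and in the other two it is rejected by different oracles. An algorithm with few calls can hardly tell which oracle rejects $x$. This in turn limits the progress it can make in one turn.

**Theorem 6** *Let $s\ge2$ and $n=\lfloor N/r\rfloor\ge4$. An algorithm in the model of Section 1.1 with at most $Q$ calls satisfies*

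$$Q=\Omega\big(\sqrt{sn}+sn^{1/4}\big).$$

*If it takes at most $R$ turns, where $R\ge s$, then also*

$$Q=\Omega\left(\frac{s^2\sqrt n}R+\frac{s^{5/2}n}{R^2}\right).$$

*Together these give the lower bounds in Equations 1 and 2.*

**Proof** We may assume $N=n$ and $r=1$. Indeed, we can replace each element by $r$ copies and put the leftover elements in no set. When turns are unrestricted, take $R=Q$. Write $u=Q/(s-1)$ and $v=R/(s-1)$.

*The inputs.* Choose independently a uniform element $x\in[n]$ and a uniform ordered pair $i\neq j$ in $[s]$. Remove each element other than $x$ from exactly one set, chosen independently and uniformly. Define three inputs:

- in input 0, $x$ belongs to every set;
- in input 1, $x$ is missing only from $K_i$;
- in input 2, $x$ is missing only from $K_j$.

Given input 1, the element $x$ is uniform. Given input 1 and $x$, the index $j$ is uniform on $s-1$ values. The same holds for input 2, with $i$ in place of $j$.

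*The computation tree.* Represent the algorithm by its tree of measurement outcomes. The root makes no call. Every other inner node $z$ has an oracle index $o(z)$, and every leaf has an output. Let $\psi_z^e$ be the unnormalized state on reaching $z$ with input $e$. For the children $z'$ of $z$,

$$\psi^e_{z'}=A_{z'}O^e_{o(z)}\psi^e_z,\qquad \sum_{z'}A_{z'}^\dagger A_{z'}=I,$$

where the $A_{z'}$ do not depend on the input. By imposing cutoffs, we may assume that every path has at most $Q$ calls and $R$ turns.

Prune the tree as follows. Make a node a leaf if its call would give $O_i$ or $O_j$ more than $200u$ calls or more than $200v$ turns. For a set $Y$ of nodes, which may depend on the random choices, write

$$\|\phi\|_Y^2=\mathbb E\sum_{z\in Y}\|\phi_z\|^2 .$$

Let $\mathcal L$ be the leaves of the pruned tree, and let $Z$ be its inner nodes that call $O_i$. Grouping these nodes by the number of earlier calls to $O_i$ divides $Z$ into at most $200u$ antichains. Put $D=\|\psi^0-\psi^1\|_{\mathcal L}$.

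*Inputs 1 and 2 stay close.* Let $\Pi_x$ project onto query element $x$ and target state $|-\rangle$. If two oracles $O,O'$ differ only at $x$, then $OO'=I-2\Pi_x$, so

$$\|O\phi-O'\phi'\|^2\le\|\phi-\phi'\|^2+4\|\Pi_x\phi\|\,\|\Pi_x\phi'\|. \tag{8}$$

Measurements preserve the sum of squared distances over their outcomes. Define

$$\beta_1=\|\Pi_x\psi^1\|_Z,\qquad \beta_2=\|\Pi_x\psi^2\|_Z,\qquad \delta^2=8\beta_1\beta_2 .$$

Inputs 1 and 2 differ only in $O_i$ and $O_j$. Sum Equation 8 down the pruned tree. The total terms from $O_i$ and from $O_j$ have equal expectations, by the symmetry that exchanges $i$ and $j$. The Cauchy–Schwarz inequality thus gives

$$\|\psi^1-\psi^2\|_Y\le\delta\quad\text{for every antichain }Y\text{ of the pruned tree}. \tag{9}$$

On any fixed input, the squared norms at all calling nodes of the unpruned tree sum to at most $Q$. The uniformity properties above therefore give

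$$\beta_1^2\le\frac Qn\le\frac{su}n,\qquad \beta_2^2\le\frac Q{n(s-1)}=\frac un .$$

Applying Equation 9 to each antichain of $Z$ also gives $\beta_1\le\beta_2+\sqrt{200u}\,\delta$. Hence $\delta^2\le8u/n+8\sqrt{200}\,u\delta/\sqrt n$. The two bounds on $\beta_1$ yield, respectively,

$$\delta^2\le\frac{8u\sqrt s}n,\qquad \delta\le\frac{114u+3\sqrt u}{\sqrt n}. \tag{10}$$

*Each turn adds little.* Follow each path until the $k$th turn of $O_i$ begins, or until its leaf if there is no such turn. Let $Y_k$ be the nodes so reached. Continue to the first node that is a leaf or calls another oracle, and let $Y_k'$ be those nodes.

The evolution from $Y_k$ to $Y_k'$ is an isometry $U^e$ between the direct sums of the node spaces. It depends on the input only through $O_i$, so $U^0=U^2$. Consequently,

$$U^0\psi^0-U^1\psi^1=U^0(\psi^0-\psi^1)+U^2(\psi^1-\psi^2)+(U^2\psi^2-U^1\psi^1).$$

Equation 9, applied to $Y_k$ and $Y_k'$, gives

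$$\|\psi^0-\psi^1\|_{Y_k'}\le\|\psi^0-\psi^1\|_{Y_k}+2\delta .$$

Outside the turns of $O_i$, inputs 0 and 1 undergo the same isometry. There are at most $200\min\{u,v\}$ such turns on each path, so

$$D\le400\min\{u,v\}\,\delta. \tag{11}$$

Summing Equation 8 directly for inputs 0 and 1 gives a second bound,

$$D^2\le4\|\psi^0\|_Z\,\beta_1\le4\sqrt{200}\,u\sqrt{s/n}. \tag{12}$$

*Success forces a separation.* Let $\mathcal L_i$ and $\mathcal L_j$ be the leaves created by pruning a call to $O_i$ and to $O_j$, respectively. Let $\mathcal L_x$ be the surviving original leaves that output $x$, and let $\mathcal B$ be the union of these three sets. Every successful path on input 0 meets $\mathcal B$, so $\|\psi^0\|_{\mathcal B}\ge\sqrt{2/3}>0.8$.

On input 1, the oracle $O_j$ has at most $u$ calls and $v$ turns in expectation. Markov's inequality gives $\|\psi^1\|_{\mathcal L_j}\le0.1$. Symmetrically, $\|\psi^2\|_{\mathcal L_i}\le0.1$, so Equation 9 gives $\|\psi^1\|_{\mathcal L_i}\le0.1+\delta$. Since $x$ is uniform given input 1, we also have $\|\psi^1\|_{\mathcal L_x}\le1/\sqrt n\le0.5$. Thus $\|\psi^1\|_{\mathcal B}\le0.7+\delta$, and

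$$D+\delta\ge0.1. \tag{13}$$

*The four bounds.* Equations 10, 12 and 13 give $u=\Omega(\sqrt{n/s})$. Equations 10, 11 and 13 give

$$(400u+1)(114u+3\sqrt u)\ge0.1\sqrt n,$$

so $u=\Omega(n^{1/4})$. In particular, Equation 10 now implies $\delta=O(u/\sqrt n)$.

If $R\ge s$, then $1\le v\le2R/s$, and Equations 11 and 13 give $\delta=\Omega(1/v)$. The two bounds on $\delta$ imply $u=\Omega(\sqrt n/v)$ and $u=\Omega(n/(v^2\sqrt s))$. Multiplying the four bounds by $s-1\ge s/2$ completes the proof. ■

### 4.2 A Lower Bound for Pattern Completion

**Corollary 7** *Let $N\ge4$, $s\ge2$ and $d\ge\log_2N$. Completing a pattern with probability $2/3$ in the memory of Section 3 requires $\Omega(\sqrt{sN}+sN^{1/4})$ calls in the worst case.*

**Proof** At address $x$, store the bits $f_1(x),\dots,f_s(x)$, followed by a $d$-bit encoding of $x$. Specify the first $s$ bits to be $1$. A completion identifies a common element, and the last $d$ planes can be simulated without calls. Theorem 6 applies. ■

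## 5. Comparison to Previous Works

**Two sets.** The alternating algorithm of Salman and Baram (2012), also studied by Tulsi (2012), takes $\Theta(\sqrt n)$ turns. For a unique common element, Grover (2002) reduced this to $O(\sqrt k)$ when one set has $k$ elements.

The closest earlier work is that of Magniez and Nayak (2020). They studied disjointness with two oracles that alternate after every $\tau$ calls. They proved the lower bounds $\Omega(\sqrt n)$ and $\Omega((n\tau^2/\log n)^{1/3})$, and gave an algorithm that matches them up to logarithmic factors. For $s=2$, Equation 2 reads

$$Q^*(R)=\Theta(\sqrt n+n/R^2).$$

This is the search version of their trade-off, without logarithmic factors and with turns of arbitrary length.

With $O(\sqrt n)$ calls, the number of turns in the algorithm of Salman and Baram can therefore be reduced to $\Theta(n^{1/4})$ and no further. For large $n$, this remains true for sets of density at most any fixed $\kappa>0$, with constants depending on $\kappa$. One places the hard inputs inside a $\kappa$ fraction of the universe.

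**Many sets.** Mao et al. (2026) combine the separate oracles into one intersection oracle. Such a construction gives $O(s\sqrt n)$ calls, the best earlier bound we know for arbitrary sets in our model. Dong et al. (2026) choose a random oracle at each Grover step and make $O(\sqrt{N/r})$ calls. Their guarantee requires the union of the sets to have fewer than $\sqrt{Nr}$ elements.

**Superposed choice of oracle.** If the index $i$ may also be in superposition, the complexity is $\Theta(\sqrt{sn})$ (Høyer et al., 2003; Ambainis, 2002). Kimmel et al. (2015) found that such access saves at most a constant factor in a search problem with two priced oracles. By Equation 1, the same holds for intersection when $s\le\sqrt n/\log^3n$. When $s\gg\sqrt n$, it saves a factor $\Omega(\sqrt s/n^{1/4})$.

**Communication.** Le Gall and Suruga (2022) proved that $s$-party disjointness on $N$ elements needs $\Omega(s\sqrt N)$ qubits when the communication pattern is fixed in advance. A coordinator can simulate each of our calls with $O(\log N)$ qubits (Buhrman et al., 1998) and then check the output. Theorem 5 thus gives a protocol with $O((\sqrt{sN}+sN^{1/4}\log^{3/2}N)\log N)$ qubits. Their bound therefore does not extend to patterns that depend on measurement outcomes.

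**Methods.** Equation 8 is the basic inequality of the adversary method (Ambainis, 2002). The proof of Equation 11 adapts the round-by-round argument of Jain et al. (2003), on which Magniez and Nayak also build. Keeping a sample in superposition is familiar from quantum walk search. Moving one register per element through small angles resembles low-information protocols for AND (see Braverman et al., 2018). Charging only for the amplitude that reaches an oracle is the viewpoint of Belovs and Yolcu (2023). The dyadic representation of prefixes is a standard device, used for example by Dwork et al. (2010).

## 6. Examples

Table 1 evaluates the bounds for several numbers of sets.

| Number of sets | Optimum with $s$ turns | Intersection oracle | Optimum $Q^*$ | Superposed choice of oracle |
|---|---|---|---|---|
| $2$ | $n$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $n^{1/4}$ | $n^{9/8}$ | $n^{3/4}$ | $n^{5/8}$ | $n^{5/8}$ |
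| $n^{1/2}$ | $n^{5/4}$ | $n$ | $n^{3/4}$ | $n^{3/4}$ |
| $n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{5/4}$ | $n$ |

Table 1: Numbers of calls, up to constant and logarithmic factors.

The last row concerns finding an all-ones column in an $n\times n$ binary matrix. About $n$ queries are needed when both indices may be in superposition, and about $n^{5/4}$ when the row index must be classical.

## 7. Conclusion

We have determined, up to logarithmic factors, the number of calls needed to intersect $s$ arbitrary sets when the oracle for each call is chosen classically. We have also determined how this number depends on the turns allowed. For $s\ge\sqrt n$, about $n^{1/4}$ calls per oracle on average are necessary and sufficient, compared with $\sqrt n$ for Grover search. It remains open whether the logarithmic loss of the dyadic construction is necessary, and whether the saving in calls can be obtained with few other gates.
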